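# Distributed Compression of Random Quantum Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed quantum compression with no auxiliary resources and vanishing block error. For a Haar-random source of local dimension $d$ and rank $D$, the following hold with probability tending to one as $d\to\infty$. For two senders and $D\ge d$, the fully quantum Slepian-Wolf (FQSW) region is optimal up to $O(\log\log d)$ qubits per copy, and the same is true for $m$ senders when $D\ge d^{\lceil m/2\rceil}$. For two senders and $D=d^{o(1)}$ with $D\to\infty$, the rate region is, up to a factor $1+o(1)$, the polyhedron whose vertices are the two FQSW corner points and $(\log D,\log D)$. At intermediate ranks our two-sender bounds do not meet, but are within a factor $6/5+o(1)$. The third vertex comes from a protocol, valid for every source and any number of senders, in which each sender transmits only the logarithm of the rank. We also show that the true correction to the FQSW sum rate is not an entanglement monotone, answering a question of Avis, Hayden and Savov.

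## I. Introduction

Much of information theory concerns the cost of moving correlated data from one place to another. For classical data, Slepian and Wolf [1] proved that separated senders need no more communication in total than a single sender holding everything.

The quantum problem was first studied for ensembles of states [2]. With free classical communication it is solved by state merging [3]. When all communication is counted, the standard achievable rates come from the fully quantum Slepian-Wolf (FQSW) protocol [4]. Avis, Hayden and Savov [5] extended these rates to $m$ senders and proved an outer bound that differs from them by the multiparty squashed entanglement. This settles the problem for separable sources. They asked for the gap to be closed, and whether the true correction term is an entanglement monotone.

Horodecki, Oppenheim and Winter [6] later expressed the entanglement-assisted sum rate through a regularized quantity called mutual independence, which is hard to evaluate. Khanian and Winter [7] found the rate region for generic classical-quantum sources. For typical entangled sources, the known inner and outer bounds can differ by an unbounded factor.

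In this paper we improve both bounds. Our protocol applies to any source of rank $D$ and uses $\log D$ qubits per copy from each sender, however large the local entropies are. Our outer bounds apply to Haar-random sources [8] and hold against all encodings at all block lengths. For two senders they determine the whole region to leading order in two regimes. When the rank is at least the local dimension, FQSW is optimal. When the rank is large but subpolynomial in the local dimension, it is optimal to time-share FQSW with the new protocol. In between, we locate the region to within a factor of $6/5$.

Section II defines the problem, describes the protocol and states the results. Section III proves achievability. The outer bounds rest on an expansion property of random isometries, given in Section IV, and on a comparison inequality for channels, given in Section V. They are proved in Section VI.

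**Notation.** Logarithms are base two. A system $X$ has dimension $d_X$ and maximally mixed state $\pi^X$. Marginals of a vector $|x\rangle$, normalized or not, are written $x^A$, $x^{AB}$ and so on. We write $H(A)$ for entropy, $H(\rho\|\sigma)$ for relative entropy, and
$$I(X_1;\dots;X_m)=\sum_iH(X_i)-H(X_1\cdots X_m).$$
The letter $c$ denotes constants that depend only on the number of senders.

## II. Multiparty Distributed Compression

A source is a pure state $|\varphi\rangle^{A_1\cdots A_mR}$ on finite-dimensional systems. Sender $i$ holds $A_i$, and $R$ is an inaccessible reference. Given $n$ copies, sender $i$ applies an isometry $A_i^n\to C_iW_i$ with $d_{C_i}\le 2^{nQ_i}$. She transmits $C_i$ and keeps $W_i$. We abbreviate $C=C_1\cdots C_m$ and $W=W_1\cdots W_m$.

**Definition (rate region [5]).** The tuple $(Q_1,\dots,Q_m)$ is achievable if there are encodings, and a decoding channel on $C$, whose output together with $R^n$ has fidelity tending to one with $\varphi^{\otimes n}$. The rate region $\mathcal R$ is the closure of the set of achievable tuples.

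We use the decoupling principle in both directions. Suppose each $\Lambda_i:A_i^n\to W_i$ is a channel with at most $2^{nQ_i}$ Kraus operators, and that for some states $\tau_n^W$,
$$\big\|(\Lambda_1\otimes\cdots\otimes\Lambda_m)(\varphi^{\otimes n})-\tau_n^W\otimes(\varphi^R)^{\otimes n}\big\|_1\to0. \tag{1}$$
Then the senders can transmit the environments of their channels, and Uhlmann's theorem supplies a decoder. Conversely, data processing and continuity of entropy show that every successful protocol satisfies
$$I(C;R^n)=2nH(R)-o(n),\qquad I(W;R^n)=o(n). \tag{2}$$

### A. The FQSW rates

By [5], $\mathcal R$ contains all tuples such that, for every $\mathcal K\subseteq\{1,\dots,m\}$,
$$\sum_{i\in\mathcal K}Q_i\ \ge\ F_{\mathcal K}:=\frac12\Big[\sum_{i\in\mathcal K}H(A_i)+H(R)-H(RA_{\mathcal K})\Big]. \tag{3}$$
The outer bound of [5] subtracts the squashed entanglement of $A_{\mathcal K}$ from $F_{\mathcal K}$. For two senders, the corner points of (3) are $(H(A_1),\frac12I(A_2;R))$ and $(\frac12I(A_1;R),H(A_2))$.

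Consider a random two-sender source with local dimension $d$ and rank $D\le d$. The FQSW sum rate is $\log d+\frac12\log D-O(1)$. Squashed entanglement is at least the coherent information [9], so the outer bound on the sum rate is at most $\frac32\log D+O(1)$.

### B. The permutation protocol

Schur-Weyl duality gives $\mathcal H^{\otimes N}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal P_\lambda$, where permutations act only on the factors $\mathcal P_\lambda$. Let $\mathcal T$ be the channel that measures $\lambda$ and traces out $\mathcal P_\lambda$. Its output does not change if the inputs are permuted first. There are at most $2^N$ labels $\lambda$, and $\sum_\lambda(\dim\mathcal P_\lambda)^2\le N!$. The number of Kraus operators of $\mathcal T$ is therefore
$$\sum_\lambda\dim\mathcal P_\lambda\le(2N)^{N/2}, \tag{4}$$
whatever the dimension of $\mathcal H$.

The copies are grouped into *blocks* of $k$ copies, and the blocks into $L$ *superblocks* of $N$ blocks, with $\log N$ slightly above $2k\log D$. Each sender does the following.

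1. She depolarizes each of her qubits with a small probability.
2. In a few agreed superblocks she overwrites a few blocks by product states, some of them chosen with a privately drawn bias. We call these states *masks*.
3. She applies $\mathcal T$ to the $N$ blocks of each superblock.
4. She applies $\mathcal T$ to the $L$ resulting systems.

She keeps the output and transmits the environments of all four steps.

Steps 3 and 4 hide at least as much from $R$ as a common secret permutation would, although the senders share no randomness. A permutation cannot hide collective statistics, and step 2 deals with those.

Schur-Weyl duality is a standard tool in universal compression [10]. Hiding by a random position underlies the convex-split lemma [11] and privacy amplification by shuffling [12]. The form of our rate recalls the code of Körner and Marton [13] and the code for ensembles of Bell states in [2], both of which rely on linear structure in the source.

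### C. Statement of results

**Theorem 1.** For any number of senders and any source for which $\varphi^{A_1\cdots A_m}$ has rank $D$, the tuple $(\log D,\dots,\log D)$ lies in $\mathcal R$.

In the next three theorems, $\varphi$ is Haar-random on $(\mathbb C^d)^{\otimes m}\otimes\mathbb C^D$, and we put
$$a=\log d,\qquad b=\log D.$$
The number $m$ is fixed. Each conclusion holds with probability tending to one as $d\to\infty$, uniformly over the stated range of $D$.

For two senders, define the polyhedra
$$\mathcal P(z)=\operatorname{conv}\{(a,b/2),\ (z,z),\ (b/2,a)\}+\mathbb R_+^2,$$
$$\mathcal P_{\rm in}=\mathcal P(b),\qquad \mathcal P_{\rm out}=\mathcal P\Big(b-\frac{b^2}{4a}\Big).$$

**Theorem 2.** For $m=2$ and $2\le D\le d$,
$$\mathcal P_{\rm in}+c\,(1,1)\ \subseteq\ \mathcal R\ \subseteq\ \mathcal P_{\rm out}-c\log(b+2)\,(1,1).$$

Every coordinate in these polyhedra is at least $b/2$, so the additive terms amount to factors $1+o(1)$ as $D\to\infty$. With $x=b/a$, comparing diagonal points gives $\lambda\mathcal P_{\rm out}\subseteq\mathcal P_{\rm in}$ for
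$$\lambda=\min\Big\{\frac4{4-x},\ \frac{2+x}{x(4-x)}\Big\}\le\frac65 .$$
This factor tends to one as $x\to0$ and as $x\to1$. In particular, if $D\to\infty$ and $D=d^{o(1)}$, the region is asymptotically $\mathcal P_{\rm in}$, and the optimal sum rate is $(2+o(1))\log D$.

At high rank the FQSW region is the answer.

**Theorem 3.** For $m\ge2$ and $D\ge d^{\lceil m/2\rceil}$, every tuple in $\mathcal R$ satisfies
$$\sum_{i\in\mathcal K}Q_i\ge F_{\mathcal K}-c\log a\qquad\text{for all }\mathcal K.$$

At low rank, Theorem 1 can also be optimal for many senders.

**Theorem 4.** For odd $m\ge3$ and $D\le\sqrt d$, every tuple in $\mathcal R$ satisfies
$$Q_i\ \ge\ b-\frac{4b}{a}\sum_{j\ne i}Q_j-c\log a\qquad\text{for all }i.$$
Hence the optimal sum rate is $(m+o(1))\log D$ when $\log\log d\ll\log D\ll\log d$.

Finally, for an arbitrary two-sender source, let $\Gamma=F_{\{1,2\}}-\min_{\mathcal R}(Q_1+Q_2)$ be the true correction term.

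**Corollary 5.** $\Gamma$ is not an entanglement monotone. Local operations and one bit of classical communication can raise it from zero to an arbitrarily large value.

## III. Proof of the Achievable Rates

**Preliminaries.** An invertible state $\sigma$ defines an inner product on operators,
$$\langle X,Y\rangle_\sigma=\operatorname{Tr}X^\dagger\sigma^{-1/2}Y\sigma^{-1/2}.$$
A product state defines the tensor product of the corresponding Hilbert spaces. We need three standard facts about the norm $\|\cdot\|_\sigma$.

- **(i)** $\langle\sigma,X\rangle_\sigma=\operatorname{Tr}X$, and $\|X\|_1\le\|X\|_\sigma$ by Hölder's inequality.
- **(ii)** If $0\le X\le Y$, then $\|X\|_\sigma\le\|Y\|_\sigma$. If $\sigma'\ge\alpha\sigma$, then $\|X\|_{\sigma'}^2\le\|X\|_\sigma^2/\alpha$, by operator monotonicity.
- **(iii)** Every channel $\Lambda$ satisfies $\|\Lambda X\|_{\Lambda\sigma}\le\|X\|_\sigma$ [14].

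Let $\omega^{WR}$ be a state with invertible marginals $\sigma$ and $\rho$. Regard $\Delta=\omega-\sigma\otimes\rho$ as a vector in the tensor product of the two operator spaces, with Schmidt coefficients $s_1\ge s_2\ge\cdots$. Put
$$\mu(\omega)=s_1,\qquad\chi(\omega)=\sum_ls_l^2 .$$
The quantity $\mu$ is a version of maximal correlation [15]. By (i), the Schmidt coefficients of $\omega$ itself are $1,s_1,s_2,\dots$.

These coefficients are at most one. To see this, apply (iii) to the channel $X\mapsto\operatorname{Tr}_R[\omega(\mathbb 1\otimes(\rho^{-1/2}X\rho^{-1/2})^T)]$, with the transpose taken in an eigenbasis of $\rho$. It follows that $\mu(\omega^{\otimes k})=\mu(\omega)$.

Let $\mathcal S$ denote the average over all permutations of the $W$ systems, with the $R$ systems left in place. It is an orthogonal projection for the inner product of $\sigma^{\otimes N}$. Expand
$$\mathcal S(\omega^{\otimes N})=\sum_{j=0}^N\Omega_j,\qquad \Omega_j=\sum_{|U|=j}\mathcal S\big(\Delta^{\otimes U}\otimes(\sigma\otimes\rho)^{\otimes U^c}\big).$$
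We call $\Omega_j$ the part of degree $j$. Terms with different sets $U$ are orthogonal, because $\operatorname{Tr}_R\Delta=0$. The next lemma is a quantum form of a second-moment calculation familiar for classical permutation mixtures (see, for example, [16]).

**Lemma 6 (shuffling).**

(a) Let $Y$ act on $t$ of the $W$ systems and on any reference systems. Suppose that tracing out any one of these $W$ systems annihilates $Y$. Then
$$\|\mathcal S(Y\otimes\sigma^{\otimes(N-t)})\|^2=\binom Nt^{-1}\|\mathcal SY\|^2\le\binom Nt^{-1}\|Y\|^2 .$$

(b) If $\mu(\omega)\le1-\gamma$ with $0<\gamma\le\frac12$, then for every $J\ge0$,
$$\Big\|\sum_{j\ge J}\Omega_j\Big\|^2\le e^{2\chi(\omega)/\gamma-\gamma J}.$$

*Proof.* In (a), the shuffled operator is the average of $\binom Nt$ placements of $\mathcal SY$, which are mutually orthogonal by (i).

For (b), part (a) gives $\|\Omega_j\|^2=\|\mathcal S\Delta^{\otimes j}\|^2$. This is the trace of $\operatorname{diag}(s_l^2)^{\otimes j}$ on the symmetric subspace, that is, the complete homogeneous symmetric polynomial of degree $j$ in the $s_l^2$. Take $z=(1-\gamma)^{-1}\le2$, so that $zs_l^2\le1-\gamma$. Then
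$$\sum_jz^j\|\Omega_j\|^2\le\prod_l(1-zs_l^2)^{-1}\le e^{z\chi/\gamma}.$$
The claim follows from $z^{-J}\le e^{-\gamma J}$. ∎

We now prove Theorem 1. Steps 1 to 4 analyze shuffles applied jointly to all senders' systems, and Step 5 replaces them by local operations.

**Step 1: Noise and parameters.** We may assume that $D\ge2$ and $d_R=D$, so that $\rho=\varphi^R$ is invertible. Embed the systems $A_i$ in qubits, $q$ of them in total per copy. Fix $Q>\log D$ and $0<\eta<\frac14$.

Replace each qubit independently, with probability $\eta$, by a maximally mixed one. The resulting single-copy state $\omega^{WR}$, with marginals $\sigma$ and $\rho$, satisfies
$$\omega\ge\gamma\,\mathbb 1\otimes\rho,\qquad\gamma=(\eta/2)^q. \tag{5}$$
So $\omega=\gamma\,\sigma\otimes\rho+(1-\gamma)\omega'$ for a state $\omega'$ with the same marginals, and $\mu(\omega)\le1-\gamma$. The block state $\omega^{\otimes k}$ has at most $D^{2k}$ Schmidt coefficients, so $\chi(\omega^{\otimes k})\le D^{2k}$.

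Given $n$, let $k$ be the least integer with $2^{2kQ}\ge\log n$, and put
$$N=\lceil2^{2kQ}\rceil,\qquad L=\lfloor n/(kN)\rfloor,\qquad J=\lceil3D^{2k}/\gamma^2\rceil .$$
The fewer than $kN$ remaining copies are sent uncompressed. As $n\to\infty$ we have $\log L\le N$, $\log L=\Theta(N)$ and $kJ=o(N)$. Consequently
$$2^{O(kJ)}=L^{o(1)}. \tag{6}$$

**Step 2: The first shuffle.** Shuffle the $N$ blocks of a superblock, and call the resulting state $\Omega$. Its marginals are $\bar\sigma=\sigma^{\otimes kN}$ and $\bar\rho=\rho^{\otimes kN}$. Since $\mathcal S$ is a projection, Lemma 6(b) and (6) give
$$\mu(\Omega)\le1-\gamma,\qquad\|\Omega\|\le L^{o(1)},\qquad\Big\|\sum_{j>J}\Omega_j\Big\|=o(1). \tag{7}$$

For an operator $Y$ on the first $J$ blocks of $W$, put $\mathcal G(Y)=\mathcal S(Y\otimes\sigma^{\otimes k(N-J)})$. In each term of degree at most $J$, move the traceless $W$ factors to the front. This gives
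$$\sum_{j=1}^J\Omega_j=(\mathcal G\otimes\mathrm{id})(Z),$$
where both partial traces of $Z$ vanish and $\|Z\|^2\le(1+ND^{2k})^J=L^{o(1)}$.

Expand $Z$ in Pauli strings on the $\nu=qkJ$ qubits of these blocks. The identity string does not occur. Any other string is diagonal in a product basis, and flipping a fixed qubit of its support reverses the eigenvalue. It is therefore a sum of $2^{\nu-1}$ differences $\tau-\tau'$ of pure product states that differ in one qubit. Hence
$$\sum_{j=1}^J\Omega_j=\sum_{l=1}^pB_l\otimes M_l,\qquad B_l=\mathcal G(\tau_l-\tau_l'), \tag{8}$$
with $p\le8^\nu=L^{o(1)}$ and $\operatorname{Tr}M_l=0$. By (i), $\|M_l\|\le\|Z\|$. We say that the index $l$ belongs to the sender who holds the qubit on which $\tau_l$ and $\tau_l'$ differ.

**Step 3: Masks.** Put $w=L^{-1/10}$. Give each superblock an independent public label, equal to each $l\in\{1,\dots,p\}$ with probability $w$, and to $0$ otherwise. Fix $\theta\in[-\frac12,\frac12]^p$.

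If the label is $l\ge1$, the first $J$ blocks are overwritten before the shuffle. They receive $\tau_l$ with probability $\frac12+\theta_l$, and $\tau_l'$ otherwise. Only the owner of $l$ needs to know $\theta_l$ or the outcome of this choice. Call the resulting shuffled state $\Omega_{l,\theta}$. By (5), $\Omega_{l,\theta}\le\gamma^{-kJ}\Omega$, so $\|\Omega_{l,\theta}\|\le L^{o(1)}$ by (ii).

Count the label as part of the reference. The state of a superblock is then
$$\Omega_\theta=(1-pw)\,\Omega\otimes|0\rangle\langle0|+w\sum_{l=1}^p\Omega_{l,\theta}\otimes|l\rangle\langle l|.$$
Its reference marginal $\rho'$ does not depend on $\theta$. Its $W$ marginal $\sigma_\theta$ is affine in $\theta$, and
$$\partial_l\sigma_\theta=wB_l,\qquad\sigma_\theta\ge(1-pw)\bar\sigma. \tag{9}$$

We estimate in the norm of $\bar\sigma\otimes\rho'$. We have $\|\sigma_\theta-\bar\sigma\|\le wL^{o(1)}$. The label operators $w|l\rangle\langle l|$ have norm $\sqrt w$, and $(1-pw)|0\rangle\langle0|$ has norm at most one. Therefore
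$$\Omega_\theta-\sigma_\theta\otimes\rho'=(\Omega-\bar\sigma\otimes\bar\rho)\otimes(1-pw)|0\rangle\langle0|+G_\theta,\qquad\|G_\theta\|\le\sqrt w\,L^{o(1)}.$$
By (9) and (ii), replacing $\bar\sigma$ by $\sigma_\theta$ increases norms and Schmidt coefficients by a factor of at most $1+o(1)$. Together with (7) and (8), this gives, for large $n$ and uniformly in $\theta$,
$$\mu(\Omega_\theta)\le1-\gamma/2,\qquad\chi(\Omega_\theta)\le L^{o(1)}, \tag{10}$$
$$\Omega_\theta-\sigma_\theta\otimes\rho'=\sum_lB_l\otimes M_l'+E_\theta. \tag{11}$$
Here $M_l'=M_l\otimes(1-pw)|0\rangle\langle0|$ is traceless, with norm at most $\beta:=\|Z\|\le L^{o(1)}$. Both partial traces of $E_\theta$ vanish.

The operator $E_\theta$ is affine in $\theta$ and has norm $o(1)$ throughout a cube of side one. So there is $\varepsilon=o(1)$ that bounds $\|E_\theta\|$ and every $\|\partial_lE_\theta\|$ in the norm of $\sigma_\theta\otimes\rho'$, for all $\theta$.

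**Step 4: The second shuffle.** Put $J'=\lceil L^{1/10}\rceil$. The owner of $l$ draws $\theta_l$ once, privately, as a sum of $J'+2$ independent variables, each uniform on a centered interval of length $1/(J'+2)$. The joint density $f$ is supported in the cube and is $J'$ times continuously differentiable. Each of its partial derivatives of order $s\le J'$ has $L^1$ norm at most $(2J'+4)^s$.

Now shuffle the $L$ superblocks. We claim that
$$\Big\|\int f(\theta)\,\mathcal S(\Omega_\theta^{\otimes L})\,d\theta-\Big(\int f(\theta)\,\sigma_\theta^{\otimes L}\,d\theta\Big)\otimes\rho'^{\otimes L}\Big\|_1=o(1). \tag{12}$$

Expand $\mathcal S(\Omega_\theta^{\otimes L})$ by degree. Degree zero gives the subtracted term. By (10), Lemma 6(b) and (i), the degrees above $J'$ contribute $o(1)$.

Consider a degree $1\le j\le J'$, and substitute (11) at each position of the set $U$. Number these positions in increasing order. Fix which $s$ of them carry terms $B_l\otimes M_l'$, and fix the corresponding indices $l_1,\dots,l_s$. The other $t=j-s$ positions carry $E_\theta$. We bound the sum over $U$ of the resulting terms.

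By (9), for any $Y$ acting on $t$ of the $W$ systems and on the references,
$$\mathcal S\big(B_{l_1}\otimes\cdots\otimes B_{l_s}\otimes\sigma_\theta^{\otimes(L-j)}\otimes Y\big)=\frac{(L-j)!}{w^s(L-t)!}\ \mathcal S\Big(\partial_{l_1}\cdots\partial_{l_s}\big(\sigma_\theta^{\otimes(L-t)}\big)\otimes Y\Big).$$
The prefactor is at most $(2/(wL))^s$. Integrate by parts $s$ times. Each derivative then falls either on $f$ or on one of the $t$ factors $E_\theta$, and second derivatives of $E_\theta$ vanish.

Fix one such assignment of derivatives, and fix $\theta$. The terms with different $U$ are still orthogonal, since the reference factors are traceless on $U$ and equal to $\rho'$ elsewhere. Lemma 6(a) applies to each term, with $t$ traceless $W$ factors. Apart from the scalar factor coming from $f$, the sum over $U$ therefore has trace norm at most
$$\binom Lj^{1/2}\binom Lt^{-1/2}\beta^s\varepsilon^t\le(\beta\sqrt L)^s\varepsilon^t .$$
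Summed over all assignments, the $L^1$ norms of the scalar factors total at most $(2J'+4+t)^s\le(7J')^s$.

Finally, sum over the choice of positions and indices. Degree $j$ contributes at most
$$\Big(\varepsilon+\frac{14\,pJ'\beta}{w\sqrt L}\Big)^j\le\big(\varepsilon+L^{-3/10+o(1)}\big)^j .$$
The sum over $j\ge1$ is $o(1)$, which proves (12).

**Step 5: Local implementation and cost.** The labels are classical, so the norm in (12) is an average over label sequences. Fix a sequence that does at least as well as the average. The noise and the masks then form a product of local channels.

Let each sender apply $\mathcal T$ within each superblock and then across superblocks. The output is the same whether or not the two joint shuffles are performed first. Trace distance contracts under channels, so (12) implies (1) for these purely local operations.

It remains to count Kraus operators. Condition each sender's noise on affecting at most a fraction $2\eta$ of her qubits, which changes the state by $o(1)$. With $h_2$ the binary entropy, the logarithms of the Kraus counts per copy are bounded as follows.

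- The noise costs at most $q(h_2(2\eta)+4\eta)$, by counting Pauli strings.
- The masks act on at most $qkJL$ qubits, so they cost at most $2qJ/N=o(1)$.
- By (4), the first use of $\mathcal T$ costs at most $\log(2N)/(2k)=Q+o(1)$.
- The second use of $\mathcal T$ costs at most $\log(2L)/(2kN)=o(1)$.

Letting $\eta\to0$ and $Q\to\log D$ proves Theorem 1. ∎

## IV. Expansion of Random Isometries

**Definition.** For $\kappa\ge1$, an isometry $V:X\to Y\otimes Z$ is *$\kappa$-expanding* if every operator $O$ on $X$ satisfies
$$\|\operatorname{Tr}_YVOV^\dagger\|_2^2\le\kappa\Big(\frac{|\operatorname{Tr}O|^2}{d_Z}+\frac{\|O\|_2^2}{d_Y}\Big). \tag{13}$$

This is the quantum expander property, known for random channels from [17–19]. We need a version that is uniform in the dimensions, and we follow Pisier's Gaussian argument.

We use a standard estimate [20]. The singular values of an $n_1\times n_2$ standard complex Gaussian matrix, with $n_1\ge n_2$, lie within $c(\sqrt{n_2}+t)$ of $\sqrt{n_1}$ except with probability $2e^{-t^2}$.

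**Lemma 7.** There is an absolute constant $\kappa$ such that, whenever $d_X\le d_Z$, a Haar-random isometry $X\to Y\otimes Z$ is $\kappa$-expanding with probability at least $1-d_Z^{-2}-2e^{-d_Z}$.

*Proof.* Inequality (13) always holds with $\kappa=d_Y^2$, so we may assume that $d_Y$ exceeds any given absolute constant. Let $G=\sum_y|y\rangle\otimes G_y$ be a standard complex Gaussian matrix from $X$ to $Y\otimes Z$, and take $V=G(G^\dagger G)^{-1/2}$. Write
$$\operatorname{Tr}_YGOG^\dagger=d_Y(\operatorname{Tr}O)\mathbb 1+\mathcal E(O).$$
The map $\mathcal E$ has matrix $\sum_y(G_y\otimes\bar G_y-\mathbb E\,G_y\otimes\bar G_y)$.

Replace the expectation by an independent copy $G'$ using Jensen's inequality, and rotate $(G,G')$ by $45^\circ$. For every positive integer $p$ this gives the first inequality in
$$\mathbb E\|\mathcal E\|^{2p}\le4^p\,\mathbb E\operatorname{Tr}\Big|\sum_yG_y\otimes\bar G_y'\Big|^{2p}\le4^pd_Y^p\big(\mathbb E\operatorname{Tr}|G_1|^{2p}\big)^2 .$$
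The second inequality is [19, Eq. (15)]. For $p=\lceil\log d_Z\rceil$ we have $\mathbb E\operatorname{Tr}|G_1|^{2p}\le d_X(cd_Z)^p$. Markov's inequality then gives $\|\mathcal E\|\le c\,d_Z\sqrt{d_Y}$, except with probability $d_Z^{-2}$.

Put $B=(G^\dagger G/(d_Yd_Z))^{-1/2}$. Except with probability $2e^{-d_Z}$, we have $\|B\|\le2$ and $\|B^2-\mathbb 1\|\le c/\sqrt{d_Y}$. Now
$$\operatorname{Tr}_YVOV^\dagger=\frac{\operatorname{Tr}(OB^2)}{d_Z}\,\mathbb 1+\frac{\mathcal E(BOB)}{d_Yd_Z},$$
and $|\operatorname{Tr}OB^2|\le|\operatorname{Tr}O|+c\sqrt{d_X/d_Y}\,\|O\|_2$. The triangle inequality gives (13). ∎

Applied to all bipartitions of our random source, the singular value estimate also gives the following well-known fact [8]. With probability tending to one, every group $S$ of the systems $A_1,\dots,A_m,R$, with complement $S^c$, satisfies
$$H(S)\ge\min\{\log d_S,\log d_{S^c}\}-c. \tag{14}$$

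## V. Comparison of Channels

We now show that the output $Y$ of an expanding isometry is nearly as uninformative as its dimensions allow, for an observer with arbitrary quantum side information.

Inequality (13) concerns purities. To pass to von Neumann entropies we use Frenkel's integral formula [21], in the form given in [22, Corollary 2.3]. It implies that for states $\rho$ and $\sigma$, with $\sigma$ invertible,
$$0\ \le\ H(\rho\|\sigma)-\int_0^\infty\operatorname{Tr}(\rho-2^t\sigma)_+\,dt\ \le\ \log e. \tag{15}$$

**Lemma 8 (comparison).** Let $V:X\to Y\otimes Z$ be $\kappa$-expanding, and let $V':X\to S\otimes T$ be any isometry. Put
$$u=\log\frac{d_Xd_Y}{d_Z},\qquad v=\log\frac{d_Xd_S}{d_T},$$
and suppose that $0\le u\le v$ and $v>0$. Then, for every state $\omega^{EX}$,
$$I(E;Y)\le\frac uv\big[I(E;S)+\log d_S-H(S)\big]+\log\kappa+5\log(u+1)+14 .$$

*Proof.* Restrict $E$ to the support of $\omega^E$, and let $|\omega\rangle^{EXF}$ be a purification.

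*A purity bound.* Summing (13) over matrix blocks extends it to operators on $XF$, with $\operatorname{Tr}$ replaced by $\operatorname{Tr}_X$. Apply this to the marginal $x^{XF}$ of an arbitrary vector $|x\rangle^{EXF}$. Complementary marginals have equal 2-norms, so
$$\|x^{EY}\|_2^2\le\kappa\Big(\frac{\|x^{EX}\|_2^2}{d_Z}+\frac{\|x^E\|_2^2}{d_Y}\Big).$$
Now replace $|x\rangle$ by $\sigma^{-1/4}|x\rangle$, where $\sigma$ is an invertible state on $E$. We obtain the implication
$$x^{EX}\le\alpha\frac{d_Z}{d_Y}\,\sigma\otimes\mathbb 1\ \text{ and }\ x^E\le\alpha\sigma\quad\Longrightarrow\quad\|x^{EY}\|^2_{\sigma\otimes\pi^Y}\le2\kappa\alpha\,\langle x|x\rangle. \tag{16}$$

*Splitting the state.* Put $g=\lfloor u\rfloor+1$ and
$$f_S(t)=\operatorname{Tr}(\omega^{ES}-2^t\omega^E\otimes\pi^S)_+ .$$
This function is nonincreasing and takes values in $[0,1]$.

For $1\le j<g$, let $P=2^{v-u+j}\omega^E\otimes\pi^S$ and $P'=(\omega^{ES}-P)_+$, so that $\omega^{ES}\le P+P'$. In the manner of [23], split $V'|\omega\rangle$ into the two vectors
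$$P(P+P')^{-1}V'|\omega\rangle\qquad\text{and}\qquad P'(P+P')^{-1}V'|\omega\rangle .$$
Their $ES$ marginals are at most $P$ and $P'$ respectively. Applying $V'^\dagger$ gives $|\omega\rangle=|x_j\rangle+|y_j\rangle$ with
$$\langle y_j|y_j\rangle\le f_S(v-u+j),\qquad\langle x_j|x_j\rangle\le4.$$
Every positive operator $\xi$ obeys $\xi^{EST}\le d_T\,\xi^{ES}\otimes\mathbb 1$. Hence
$$x_j^{EX}\le2^{v-u+j}\frac{d_T}{d_S}\,\omega^E\otimes\mathbb 1=2^j\frac{d_Z}{d_Y}\,\omega^E\otimes\mathbb 1.$$
Since $\omega^{EX}\le d_X\,\omega^E\otimes\mathbb 1$, this bound also holds for $j=g$ with $|x_g\rangle=|\omega\rangle$.

Let $\sigma$ be the normalization of $\sum_{j=1}^gx_j^E$, an operator of trace at most $4g$. Then (16) applies with $\alpha=4g\,2^j$, and gives
$$\|x_j^{EY}\|^2_{\sigma\otimes\pi^Y}\le32\,\kappa g\,2^j\qquad(1\le j\le g).$$

*Integration.* Let $\Pi$ project onto the positive part of $\omega^{EY}-2^t\sigma\otimes\pi^Y$, and let $f_Y(t)$ be the trace of that positive part. Then $f_Y(t)\le\operatorname{Tr}\Pi\omega^{EY}$ and $\operatorname{Tr}\Pi(\sigma\otimes\pi^Y)\le2^{-t}$. With $t_0=\log(32\kappa g^5)$, the Cauchy-Schwarz inequality gives
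$$\operatorname{Tr}\Pi x_j^{EY}\le2^{-t/2}\|x_j^{EY}\|_{\sigma\otimes\pi^Y}\le g^{-2}\,2^{-(t-t_0-j)/2}.$$
For $j<g$ and $t\ge t_0+j$, the triangle inequality for $\Pi V(|x_j\rangle+|y_j\rangle)$ yields
$$f_Y(t)\le\Big(\frac1g+\sqrt{f_S(v-u+j)}\Big)^2\le f_S(v-u+j)+\frac3g .$$
For $t\ge t_0+g$, the case $j=g$ gives $f_Y(t)\le2^{-(t-t_0-g)/2}$, whose integral is less than 3. On $[0,t_0+1]$ we use $f_Y\le1$. Since $f_S$ is nonincreasing,
$$\int_0^\infty f_Y\ \le\ t_0+7+\int_{v-u}^vf_S\ \le\ t_0+7+\frac uv\int_0^vf_S .$$
Apply (15) to both sides. The lemma follows from
$$I(E;Y)\le H(\omega^{EY}\|\sigma\otimes\pi^Y),\qquad H(\omega^{ES}\|\omega^E\otimes\pi^S)=I(E;S)+\log d_S-H(S).\ \ ∎$$

The error term does not depend on $E$. This lets us extend the lemma to many copies by the hybrid argument used for less noisy channels (compare [24]).

**Proposition 9.** Let $\varphi$ be the random source. Fix a nonempty set $\mathcal K$ of senders and put $d_X=d^{|\mathcal K|}$. Group the remaining systems, including $R$, in two ways, as $YZ$ and as $ST$. Define $u$ and $v$ as in Lemma 8, and suppose that
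$$d_X\le d_Z,\qquad d_S\le d_Xd_T,\qquad0\le u\le v,\qquad v>0 .$$
With probability tending to one, for every $n$ and every channel $A_{\mathcal K}^n\to E$,
$$I(E;Y^n)\le\frac uv\,I(E;S^n)+c\,n\log(u+2).$$

*Proof.* The support of $\varphi^{YZ}$ is a uniformly random subspace $X$ of dimension $d_X$. Every extension of $\varphi^{YZ}$ to a further system $E'$ is supported on $E'\otimes X$. Put $\zeta=u/v$ and $\delta=c\log(u+2)$. By Lemmas 7 and 8 and by (14), all such extensions satisfy
$$I(E';Y)\le\zeta I(E';S)+\delta.$$

Apply this to copy $t$, with $E'=E_t:=ES_{<t}Y_{>t}$. The copies are independent, so exchanging $Y$ for $S$ one copy at a time gives
$$I(E;S^n)-I(E;Y^n)=\sum_t\big[I(E_t;S_t)-I(E_t;Y_t)\big].$$
Also $\sum_tI(E_t;Y_t)\ge\sum_tI(EY_{>t};Y_t)=I(E;Y^n)$. Therefore
$$\zeta\big[I(E;S^n)-I(E;Y^n)\big]\ge(1-\zeta)\,I(E;Y^n)-n\delta,$$
which rearranges to the claim. ∎

## VI. Proof of the Outer Bounds

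Fix a source for which (14) and the required instances of Proposition 9 hold, and consider any successful sequence of protocols. We repeatedly use the fact that adjoining a system $M$ to one argument of a mutual information increases it by at most $2\log d_M$.

**Proof of Theorem 2.** The inner bound follows from Theorem 1, the FQSW corner points, (14) and time-sharing.

For the outer bound, apply Proposition 9 with $\mathcal K=\{2\}$, $Y=T=R$ and $Z=S=A_1$. Here $u=b$ and $v=2a-b$. With $\zeta=b/(2a-b)$,
$$I(C_2;R^n)\le\zeta\,I(C_2;A_1^n)+cn\log(b+2). \tag{17}$$

The left side is large. By (2),
$$I(C_2;R^n)\ge I(C_1C_2;R^n)-2nQ_1=2n\big(H(R)-Q_1\big)-o(n).$$

To bound the right side, note that (2) and data processing give $I(A_1^nC_2;R^n)\ge2nH(R)-o(n)$. Since $I(A_1;R)+I(A_2;R)=2H(R)$, this says that $I(C_2;R^n|A_1^n)\ge nI(A_2;R)-o(n)$. Hence
$$0\le I(C_2;A_1^n)=I(C_2;A_1^nR^n)-I(C_2;R^n|A_1^n)\le n\big(2Q_2-I(A_2;R)\big)+o(n).$$

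By (14), both $H(R)$ and $I(A_2;R)$ are at least $b-c$. Substituting into (17) and letting $n\to\infty$ gives
$$Q_2\ge\frac b2-c,\qquad Q_1+\zeta Q_2\ge b+\frac{\zeta b}2-c\log(b+2).$$
The same inequalities hold with the senders exchanged.

The line $Q_1+\zeta Q_2=b+\zeta b/2$ passes through $(b/2,a)$ and meets the diagonal at $b-b^2/(4a)$. Without their error terms, the four inequalities therefore define $\mathcal P_{\rm out}$. ∎

**Proof of Theorem 3.** We begin with the dimension count of [5], which holds for every source. Subadditivity and purity give
$$n\sum_{i\in\mathcal K}Q_i\ge H(W_{\mathcal K}R^n)-nH(A_{\mathcal K}R),\qquad nQ_i\ge nH(A_i)-H(W_i).$$
Add these inequalities and use (2). The multiparty information of a subfamily is at most that of the whole family, so
$$\sum_{i\in\mathcal K}Q_i\ge F_{\mathcal K}-\frac1{2n}I(W_1;\dots;W_m)-o(1). \tag{18}$$

It remains to bound the multiparty information, which cannot increase under local channels. If $D>d^m$, it is at most $nI(A_1;\dots;A_m)\le cn$ by (14).

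Otherwise, divide the senders into groups $\mathcal K_1$ and $\mathcal K_2$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. By (14), the multiparty information within each group is at most $cn$. Thus
$$I(W_1;\dots;W_m)\le I(W_{\mathcal K_1};W_{\mathcal K_2})+cn\le I(W_{\mathcal K_1};A_{\mathcal K_2}^n)+cn .$$

Apply Proposition 9 to $\mathcal K_1$, with $Y=T=A_{\mathcal K_2}$ and $Z=S=R$. Its hypotheses follow from $d^{\lceil m/2\rceil}\le D\le d^m$, and $u=ma-b$. We obtain
$$I(W_{\mathcal K_1};A_{\mathcal K_2}^n)\le I(W_{\mathcal K_1};R^n)+cn\log a .$$
The first term on the right is $o(n)$ by (2), and (18) completes the proof. ∎

**Proof of Theorem 4.** Fix $i$, and divide the other senders into two groups $\mathcal K_1$ and $\mathcal K_2$ of equal size. Apply Proposition 9 to $\mathcal K_1$, with
$$Y=A_i,\qquad Z=A_{\mathcal K_2}R,\qquad S=A_iR,\qquad T=A_{\mathcal K_2}.$$
Then $u=a-b$ and $v=a+b\le3u$. Taking $E=W_{\mathcal K_1}$ and rearranging gives
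$$I(E;R^n|A_i^n)\ge\frac{2b}{a-b}\,I(E;A_i^n)-cn\log a .$$

By (2), the left side is at most
$$I(EA_i^n;R^n)\le I(EW_i;R^n)+2nQ_i=2nQ_i+o(n).$$
On the right side, (14) gives
$$I(E;A_i^n)\ge nI(A_{\mathcal K_1};A_i)-2n\sum_{j\in\mathcal K_1}Q_j\ge n\Big(a-b-c-2\sum_{j\ne i}Q_j\Big).$$
Since $b\le a/2$, the stated inequality follows.

Summing over $i$ gives $(1+4mb/a)\sum_iQ_i\ge mb-c\log a$. Theorem 1 supplies the matching upper bound $mb$ on the optimal sum rate. ∎

**Proof of Corollary 5.** Let $\Phi$ be maximally entangled with Schmidt rank $d$, and let $|e\rangle$ be an additional orthogonal level. Consider the source
$$\frac1{\sqrt2}\Big(|\Phi\rangle^{A_1A_2}|e\rangle^R+|\Phi\rangle^{A_1R}|e\rangle^{A_2}\Big).$$
It is symmetric in $A_2$ and $R$, so
$$I(W_1;W_2)\le I(W_1;A_2^n)=I(W_1;R^n)=o(n).$$
By (18) and (3), $\Gamma=0$.

Now let sender 2 test for $|e\rangle$ and announce the result. If she finds it, sender 1 resets her own system to $|e\rangle$. The new state is $\frac12(\Phi+|ee\rangle\langle ee|)$. It has rank two and $F_{\{1,2\}}=\frac12(3+\log d)$. Theorem 1 gives $\Gamma\ge\frac12(\log d-1)$. ∎

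## VII. Discussion

Random two-sender sources show two different behaviours. When the rank is at least the local dimension, the reference learns almost as much about one sender's leftover system as the other sender could. The senders can then keep very little correlation, and FQSW is essentially optimal.

When the rank is large but subpolynomial in the local dimension, the senders can keep almost all of their correlation, and the optimal sum rate no longer depends on the local dimension to leading order. Separation still has a price. Each sender transmits as much as a single encoder holding the whole source would.

Three questions remain open here. First, for $D=d^x$ with $0<x<1$, the two polyhedra in Theorem 2 differ. We have shown that FQSW is suboptimal to leading order for $x<2/3$ and optimal for $x\ge1$. We expect $\mathcal P_{\rm in}$ to be the true region, which would place the transition at $x=2/3$, but we have no proof.

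Second, our outer bounds for more than two senders cover only part of the range of ranks, and Theorem 4 requires $m$ to be odd. The parity restriction comes from the condition $d_X\le d_Z$ in Lemma 7.

Third, for a random source of rank $D\le d$, the logarithm of the rank and the joint entropy agree up to a constant. For other sources they can be far apart. We do not know whether Theorem 1 holds with the joint entropy in place of $\log D$ when there are no auxiliary resources and the block error must vanish.
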